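# BERRY–ESSEEN BOUND AND EDGEWORTH EXPANSION FOR STUDENT'S STATISTIC UNDER STRONGLY RAYLEIGH SAMPLING

Claude

*Autonomous unpublished manuscript*

We consider the Horvitz–Thompson estimator, Studentized by the Sen–Yates–Grundy variance estimator, under an arbitrary strongly Rayleigh design with fixed sample size and positive joint inclusion probabilities. Its distance from the normal law is at most $c\sqrt\omega\,L$, where $L$ is a third-moment Lyapunov ratio formed from pairs of units and $\omega=\max\pi_i\pi_j/\pi_{ij}$. The power of $\omega$ is sharp. If $\omega$ is bounded and $L\to0$, then a third-moment Lindeberg condition and a nonlattice condition give a one-term Edgeworth expansion with remainder $o(L)$.

## 1. Introduction and results

Let $\mathbb S$ be a random subset of $\{1,\dots,n\}$ of fixed size $N$, and let $\varepsilon_i$ be the indicator of $\{i\in\mathbb S\}$. Put $\pi_i=\mathbf E\varepsilon_i$ and $\pi_{ij}=\mathbf E\varepsilon_i\varepsilon_j$. The law of $\mathbb S$, called the design, is *strongly Rayleigh* if
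$$G(z)=\mathbf E\prod_{i\in\mathbb S}z_i$$
does not vanish when all $\operatorname{Im}z_i>0$. Examples are simple random, rejective and Sampford sampling, determinantal sampling with an orthogonal projection kernel, and stratified combinations of these [Borcea, Brändén and Liggett (1995–2009 theory summarized in their 2009 paper), Brändén and Jonasson (2012)]. For such designs
$$c_{ij}:=\pi_i\pi_j-\pi_{ij}\ge0,\qquad i\ne j.$$

Let $a_1,\dots,a_n$ be real numbers and $d_{ij}=|a_i-a_j|$. With $a_i=x_i/\pi_i$, the sum $\sum a_i\varepsilon_i$ is the Horvitz–Thompson estimator of $\sum x_i$. Its variance and the Sen–Yates–Grundy estimator of that variance are
$$\sigma^2=\sum c_{ij}d_{ij}^2,\qquad \hat\sigma^2=\sum\frac{c_{ij}}{\pi_{ij}}\,d_{ij}^2\,\varepsilon_i\varepsilon_j .$$
Sums over pairs extend over $i<j$ unless indicated otherwise.

*In all theorems the design is strongly Rayleigh of fixed size, all $\pi_{ij}$ are positive and $\sigma>0$.* Student's statistic is
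$$\mathbf t=\hat\sigma^{-1}\sum a_i(\varepsilon_i-\pi_i),$$
with $\mathbf t=0$ when $\hat\sigma=0$. Let $\Phi$ be the standard normal distribution function, and write
$$\delta_N=\sup_x|\mathbf P\{\mathbf t\le x\}-\Phi(x)|,\qquad \omega_{ij}=\frac{\pi_i\pi_j}{\pi_{ij}},\qquad\omega=\max_{i<j}\omega_{ij}.$$

**THEOREM 1.1.** *With an absolute constant $c$,*
$$\delta_N\le c\sqrt\omega\,L,\qquad L:=\sigma^{-3}\sum c_{ij}d_{ij}^3. \tag{1.1}$$

The bound involves only inclusion probabilities of the first two orders. It requires no bound on the weights or on the sampling fraction. It also holds with truncated moments.

**THEOREM 1.2.** *With an absolute constant $c$,*
$$\delta_N\le c\sqrt\omega\,\Lambda,\qquad \Lambda:=\sigma^{-2}\sum c_{ij}d_{ij}^2\,\mathbb I_{d_{ij}>\sigma}+\sigma^{-3}\sum c_{ij}d_{ij}^3\,\mathbb I_{d_{ij}\le\sigma}. \tag{1.2}$$

For simple random sampling with $2\le N<n$, put $p=N/n$ and $q=1-p$. Then $c_{ij}=pq/(n-1)$ and $\omega\le2$. The ratio $L$ has the order of the standardized third absolute moment of the population divided by $\sqrt{Nq}$. Thus (1.1) and (1.2) contain Theorems 1.1 and 1.2 of Bloznelis (1999), including the sharp factor $q^{-1/2}$. His normalization differs from ours by $\sqrt{N/(N-1)}$, which changes $\delta_N$ by $O(1/N)$.

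We also have $\omega\le2$ for stratified simple random sampling with at least two units drawn per stratum, whatever the number of strata. For rejective sampling, $\omega\to1$ when $\sum\pi_i(1-\pi_i)\to\infty$ [Hájek (1964)].

The next two results concern sequences of designs and populations. The index of the sequence is suppressed.

**COROLLARY 1.3.** *If $\omega$ is bounded and $\sigma^{-2}\sum c_{ij}d_{ij}^2\mathbb I_{d_{ij}>\epsilon\sigma}\to0$ for every $\epsilon>0$, then $\mathbf t$ is asymptotically standard normal.*

In the nonlattice case we can identify the term of order $L$. Put
$$S=\sigma^{-1}\sum a_i(\varepsilon_i-\pi_i),\qquad\kappa=\mathbf ES^3,\qquad\gamma=\sigma^{-2}\,\mathbf ES\hat\sigma^2 .$$

**THEOREM 1.4.** *Suppose that $\omega$ is bounded, that $L\to0$, and that*
$$\sigma^{-3}\sum c_{ij}d_{ij}^3\,\mathbb I_{d_{ij}>\epsilon\sigma}=o(L)\quad\text{for every }\epsilon>0, \tag{1.3}$$
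$$\liminf\ \inf_{\alpha\le u\le\beta}L^2\sum c_{ij}\sin^2\frac{u\,d_{ij}}{\sigma L}>0\quad\text{for all }0<\alpha<\beta. \tag{1.4}$$
*Then $\kappa$ and $\gamma$ are $O(L)$ and, uniformly in $x$,*
$$\mathbf P\{\mathbf t\le x\}=\Phi(x)+\Big(\frac\kappa6(1-x^2)+\frac\gamma2x^2\Big)\Phi'(x)+o(L). \tag{1.5}$$

Consider simple random sampling with bounded standardized third absolute moment. Then (1.4) says that the characteristic function of the standardized population is bounded away from one in modulus on compact sets not containing zero. The correction in (1.5) becomes that of Babu and Singh (1985).

**EXAMPLE 1.** The power of $\omega$ in (1.1) cannot be lowered. Take $m$ independent strata of four units, each with $a=(1,-1,0,0)$ and with generating polynomial proportional to
$$(z_1+z_2)(z_3+z_4)+m^{-1}(z_1z_2+z_3z_4).$$
This form has nonnegative coefficients and exactly one positive eigenvalue, so the design is strongly Rayleigh [Choe, Oxley, Sokal and Wagner (2004)]. Here $L\asymp m^{-1/2}$ and $\omega\asymp m$. With probability at least $e^{-1/2}$ no stratum selects $\{1,2\}$ or $\{3,4\}$. Given this event, $\hat\sigma^2=1/2$ and the numerator of $\mathbf t$ is a sum of $m$ independent signs. Hence $\delta_N$ stays away from zero.

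**EXAMPLE 2.** No condition on the $\pi_{ij}$ that admits simple random sampling can replace the strong Rayleigh property. Let the population be $\mathbb F_2^{2k}$ and let $\mathbb S$ be a uniformly chosen affine hyperplane. The $\pi_i$ and $\pi_{ij}$ are those of simple random sampling with $N=n/2$. All Walsh coefficients of $a_x=(-1)^{x_1x_2+\dots+x_{2k-1}x_{2k}}$ equal $\pm\sqrt n$. Therefore $\mathbf t$ takes only two values, although $L\asymp n^{-1/2}$.

For simple random sampling, the third-moment bound for the mean is due to Höglund (1978). For Student's statistic, Rao and Zhao (1994) needed four moments, and Bloznelis (1999) reduced this to three, as Bentkus and Götze (1996) had done for independent observations. Expansions in these two settings are given by Babu and Singh (1985), Hall (1987) and Bloznelis (2003). Normal approximation under particular stratified or unequal probability designs is studied by Hájek (1964), Berger (1998), Loonis and Mary (2019) and Tian, Yang and Ding (2025), among others.

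For the whole strongly Rayleigh class, the closest published work concerns the standardized sum $S$. The results of Ghosh, Liggett and Pemantle (2017) and Michelen and Sahasrabudhe (2019) yield an error of order $\max d_{ij}/\sigma$ for it. A central limit theorem for weighted sums also appears in Appendix A.2 of arXiv:2612.29917. These results do not give a rate for $\mathbf t$. Replacing $\hat\sigma$ by $\sigma$ and applying a moment inequality loses the optimal order, and a general design offers no independent variables on which to condition.

## 2. Proofs

We first state a more precise bound and deduce Theorems 1.1 and 1.2 and Corollary 1.3 from it. We then state five lemmas, which are proved in Section 3. They lead to the main estimate, Lemma 2.6, from which both the precise bound and Theorem 1.4 follow.

Assume from now on that $\sigma=1$. The relation $A\ll B$ means $A\le cB$ with an absolute constant, and a subscript indicates dependence on a parameter. Put $\mathrm e\{x\}=\exp(\mathrm ix)$, $\varphi(t)=\mathbf E\,\mathrm e\{tS\}$ and $\psi_p(x)=x^p\min(1,x)$. Then $\Lambda=\sum c_{ij}\psi_2(d_{ij})$, and (1.3) is equivalent to
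$$L':=\sum c_{ij}\psi_3(d_{ij})=o(L).$$
Define
$$r_i^2=\pi_i^{-1}\sum_{j\ne i}c_{ij}d_{ij}^2,\qquad \ell_{ij}^2=d_{ij}^2+r_i^2+r_j^2,\qquad b_{ij}^2=r_i^2+r_j^2+(\omega_{ij}-1)\ell_{ij}^2 .$$
Note that $b_{ij}\le\sqrt{\omega_{ij}}\,\ell_{ij}$.

**THEOREM 2.1.** *We have*
$$\delta_N\ll\mathscr R:=\sum c_{ij}\ell_{ij}^2\min\big(1,\sqrt{\omega_{ij}}\,\ell_{ij}\big).$$

PROOF OF THEOREMS 1.1 AND 1.2 AND COROLLARY 1.3. Since the sample size is fixed, $\sum_{j\ne i}c_{ij}=\pi_i(1-\pi_i)$. Split $r_i^2=r'^2+r''^2$ according to whether $d_{ij}\le1$ or $d_{ij}>1$. Then $\psi_p(r_i)\ll r'^{\,p+1}+r''^{\,p}$, and Jensen's inequality gives
$$\sum\pi_i\psi_p(r_i)+\sum c_{ij}\psi_p(\ell_{ij})\ll\sum c_{ij}\psi_p(d_{ij}),\qquad p=2,3. \tag{2.1}$$
Hence $\Lambda\le\mathscr R\ll\sqrt\omega\Lambda\le\sqrt\omega L$, which proves both theorems. The corollary follows from $\Lambda\le\epsilon+\sum c_{ij}d_{ij}^2\mathbb I_{d_{ij}>\epsilon}$. □

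We use three known properties of strongly Rayleigh designs [Borcea, Brändén and Liggett (2009); for the third, Brändén (2007)].

- **(P1)** The class is closed under conditioning on values of indicators, taking the complement of the sample, forming independent unions on disjoint populations, and reweighting by $\exp(\sum h_i\varepsilon_i)$ with real $h_i$.
- **(P2)** Increasing functions of disjoint sets of indicators are nonpositively correlated.
- **(P3)** $\partial_jG\,\partial_kG-G\,\partial_j\partial_kG\ge0$ on $\mathbb R^n$.

Let $0<\pi_i<1$. By (P2) and Strassen's theorem, the samples conditioned on $\varepsilon_i=1$ and on $\varepsilon_i=0$ can be coupled so that the second arises from the first by replacing $i$ with one unit $J$. This is the covering property used by Pemantle and Peres (2014). Comparing marginals gives
$$\mathbf P\{J=j\}=\frac{c_{ij}}{\pi_i(1-\pi_i)}. \tag{2.2}$$

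For $z\in\mathbb C^n$ put
$$Q=Q(z)=\mathbf E\Big|\sum z_j(\varepsilon_j-\pi_j)\Big|^2=\sum c_{jk}|z_j-z_k|^2 .$$
Write $Q[u]$ for its value at $z_j=\mathrm e\{ua_j\}$. For $k=0,1$, let $G_k$ and $Q_k$ be the analogues of $G$ and $Q$ for $\mathbb S\setminus\{i\}$ given $\varepsilon_i=k$.

**LEMMA 2.1.** *Consider any strongly Rayleigh design of fixed size, allowing zero inclusion probabilities. Let $0<\pi_i<1$ and $\rho=\mathbf E|z_J-z_i|^2$. Then*
$$Q\le\sum\pi_j|z_j|^2,\qquad|Q_1-Q_0|\le\rho,\qquad|Q_1-Q|\le(1-\pi_i)\rho. \tag{2.3}$$
*If all $|z_j|=1$, then*
$$|G|\le e^{-Q/2},\qquad|G_0|+|G_1|\ll e^{-Q/2},\qquad|G_0-G_1\mathbf Ez_J|\ll\rho\,e^{-Q/2}. \tag{2.4}$$

For a deterministic design the first inequality in each line holds trivially.

Let $\mathbb S^i$ and $\mathbb S^{ij}$ have the laws of $\mathbb S$ given $i\in\mathbb S$ and given $i,j\in\mathbb S$. The same superscripts on a statistic mean that it is evaluated at these samples.

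**LEMMA 2.2.** *There is a coupling with $\mathbb S^i\subset\mathbb S\cup\{i\}$, $\mathbb S^{ij}\subset\mathbb S^i\cup\{j\}$ and*
$$\mathbf E(S^i-S)^2=r_i^2,\qquad\mathbf E(S^{ij}-S^i)^2\le4b_{ij}^2. \tag{2.5}$$
*Moreover,*
$$|\mathbf E\,\mathrm e\{uS^{ij}\}-\varphi(u)|\ll|u|\,b_{ij}\,e^{-Q[u]/2}, \tag{2.6}$$
$$|\mathbf E\,\mathrm e\{uS^{ij}\}-(1+\mathrm iu\mathbf ES^{ij})\varphi(u)|\ll u^2b_{ij}^2. \tag{2.7}$$

The next lemma collects what we need about the numerator.

**LEMMA 2.3.** (a) *There is an absolute $c_0\in(0,1)$ such that, for $\Lambda\le c_0$ and $|t|\le c_0/\Lambda$,*
$$Q[t]\ge t^2/2,\qquad|\varphi(t)-e^{-t^2/2}|\ll\Lambda\min(t^2,|t|^{-1}).$$
*Consequently $\sup_x|\mathbf P\{S\le x\}-\Phi(x)|\ll\Lambda$.*

(b) *We have $|\kappa|\ll L$. If $L\to0$ and $L'=o(L)$, then for each fixed $t$,*
$$\varphi(t)=e^{-t^2/2}\big(1+\kappa(\mathrm it)^3/6\big)+o(L).$$

We may assume that $\mathscr R\le c_0/8$. Call a pair *regular* if $b_{ij}\le1$, and let $\sigma_0^2$ be the sum of $c_{ij}d_{ij}^2$ over regular pairs. Then
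$$0\le1-\sigma_0^2\le\sum_{b_{ij}>1}c_{ij}\ell_{ij}^2\le\mathscr R. \tag{2.8}$$
Put $w_{ij}=(\omega_{ij}-1)d_{ij}^2/\sigma_0^2$ for regular pairs and $w_{ij}=0$ otherwise. Define
$$Y=\sum w_{ij}\varepsilon_i\varepsilon_j-1,\qquad R_i=\sum_{j\ne i}w_{ij}\varepsilon_j,\qquad q_{ij}=\pi_{ij}w_{ij}.$$
We have $w_{ij}\le2\min(1,b_{ij}^2)$ and $\sum q_{ij}=1$. For every statistic $F$,
$$\mathbf E\,YF=\sum q_{ij}(\mathbf EF^{ij}-\mathbf EF),\qquad\text{and}\qquad\sum q_{ij}b_{ij}\le2\mathscr R. \tag{2.9}$$

Fix a smooth $g:\mathbb R\to[1/2,2]$ with bounded derivatives such that $g(y)=(1+y)^{-1/2}$ for $|y|\le1/2$. Put $\tilde S=Sg(Y)$. If no irregular pair is sampled and $|Y|\le1/2$, then $\mathbf t=\tilde S/\sigma_0$. An irregular pair with $r_i,r_j\le1/2$ has $(\omega_{ij}-1)\ell_{ij}^2>1/2$, that is, $\pi_{ij}<2c_{ij}\ell_{ij}^2$. Therefore
$$\mathbf P\{\mathbf t\ne\tilde S/\sigma_0\}\le\mathbf P\{|Y|>1/2\}+\sum_{r_i>1/2}\pi_i+2\sum_{b_{ij}>1}c_{ij}\ell_{ij}^2. \tag{2.10}$$

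**LEMMA 2.4.** *Let $\Psi=(1+|S|)^{7/4}$. Then $\mathbf E|Y|^k\ll_k1$ for every $k\ge1$, and*
$$\mathbf E\,\Psi\sum\varepsilon_iR_i^{3/2}+\mathbf E\,\Psi|Y|^{3/2}\ll\mathscr R, \tag{2.11}$$
$$\mathbf E\,\Psi|Y|^{7/4}\ll\sum q_{ij}b_{ij}^{3/2}+\mathscr R\,(\mathbf EY^6)^{1/8}. \tag{2.12}$$

As in Bentkus and Götze (1996) and Bloznelis (1999), at high frequencies we condition on all but a small part of the sample. The following lemma shows that this part retains enough randomness, with an exceptional probability proportional to $\mathscr R$. Let $T\ge1$ and $0<\eta<1$ satisfy
$$T\ge\eta/\mathscr R,\qquad Q[u]\ge\eta u^2\quad\text{for }|u|\le8T. \tag{2.13}$$

**LEMMA 2.5.** *Assume (2.13). There are $\tau_0\ge4$ and $c_1>0$, depending only on $\eta$, with the following property. Let $\tau_0\le\tau\le2T$, $\theta=\tau^{-8/5}$ and $\epsilon=\exp(-c_1\tau^{1/5})$. Form $\mathbb S''$ by deleting each unit of $\mathbb S$ independently with probability $\theta$, and put $\varphi_*(u)=\mathbf E(\mathrm e\{uS\}\mid\mathbb S'')$. Then*
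$$\mathbf P\{|\varphi_*(u)|>\epsilon\}\le\mathscr R\epsilon^2,\qquad\tau/4\le|u|\le4\tau.$$

Fix a symmetric random variable $\zeta$ whose characteristic function $K$ is smooth and vanishes outside $[-1,1]$. Given $x$, put $h(s)=\mathbf P\{s+\zeta/T\le x\}$. Let $\chi_1$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $\tau=2,4,8,\dots$ put $\chi_\tau(u)=\chi_1(u/\tau)-\chi_1(2u/\tau)$ and
$$f_\tau(s)=-\frac1{2\pi}\int K(u/T)\,\chi_\tau(u)\,\mathrm e\{u(s-x)\}\,\frac{du}{\mathrm iu}. \tag{2.14}$$
These functions are uniformly bounded, and they vanish for $\tau>2T$. Let $f_1=h-\sum_{\tau\ge2}f_\tau$. The formula for $f_\tau'$ obtained by differentiating (2.14) holds for $\tau=1$ too. Integration by parts gives
$$|f_\tau^{(k)}(s)|\ll\tau^k(1+|s-x|)^{-2},\qquad k=1,2. \tag{2.15}$$

**LEMMA 2.6.** *Assume (2.13) and $|x|\le\mathscr R^{-1/4}$. For $\tau=1,2,4,\dots$,*
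$$|\mathbf E\,YSf_\tau'(S)|\ll\tau^2\mathscr R/(1+|x|), \tag{2.16}$$
$$|\mathbf Ef_\tau(\tilde S)-\mathbf Ef_\tau(S)|\ll_\eta\mathscr R\,\tau^{-1/10}. \tag{2.17}$$

PROOF. Let $\tau\le2T$. Write $f=f_\tau$, $\bar x=1+|x|$ and $F(s)=sf'(s)$. By (2.15), $|F|\ll\tau\bar x$ and $|F'|\ll\tau^2\bar x$ everywhere, while $|F'(s)|\ll\tau^2/\bar x$ for $|s|\le|x|/2$.

For a regular pair we claim that $\mathbf E|F(S^{ij})-F(S)|\ll\tau^2b_{ij}/\bar x$. For $|x|\le1$ this follows from (2.5). For $|x|>1$ there are three cases.

- The event $\{|S|>|x|/4\}$ has probability $\ll\bar x^{-4}$, by Lemma 2.3(a). On it use the bound on $F'$, (2.5) and the Cauchy–Schwarz inequality.
- The event $\{|S^{ij}-S|>|x|/4\}$ has probability $\ll b_{ij}^2/\bar x^2$. On it use the bound on $F$.
- Outside both events, $S$ and $S^{ij}$ lie in $[-|x|/2,|x|/2]$.

This proves the claim, and (2.16) follows from (2.9).

Introduce the random function $\Theta(y)=f(Sg(y))$, so that $\Theta'(0)=-F(S)/2$. By (2.15) and $\bar x\le(1+|s|)(1+|s-x|)$,
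$$|\Theta^{(k)}(y)|\ll\tau^k(1+|S|)^{k+1/4}\,\bar x^{-1/4},\qquad k=1,2.$$
Taking the geometric mean of the two resulting bounds for a difference, we get
$$|\Theta'(y)-\Theta'(y')|\ll\tau^{3/2}\,\bar x^{-1/4}\,\Psi\,|y-y'|^{1/2}. \tag{2.18}$$
By (2.11), (2.16) and (2.18), the left side of (2.17) is $\ll\tau^2\bar x^{-1/4}\mathscr R$. This suffices if $\tau<\tau_0$ or $\bar x\ge\tau^{12}$. Assume henceforth that $\tau\ge\tau_0$ and $\bar x<\tau^{12}$.

*The linear term.* The Fourier transform of $F$ is supported in $\tau/2\le|u|\le2\tau$ and has $L^1$ norm $\ll\tau\bar x$. By (2.6), (2.9) and (2.13),
$$|\mathbf E\,\Theta'(0)Y|\ll\mathscr R\,\tau^{14}e^{-\eta\tau^2/8}. \tag{2.19}$$

*Two subsamples.* Take $\theta$ and $\epsilon$ from Lemma 2.5. Let $U_i$ be uniform on $[0,1]$, independent of each other and of $\mathbb S$. Put
$$\mathbb S'=\{i\in\mathbb S:U_i>2\theta\},\qquad\mathbb S''=\{i\in\mathbb S:U_i>\theta\},\qquad\mathscr F=\sigma(\mathbb S',\mathbb S'').$$
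Given $\mathscr F$, the sample has the same law as given $\mathbb S''$. Define $Y'$ and $Y''$ as $\sum w_{ij}\varepsilon_i\varepsilon_j\xi_i\xi_j-1$ with, respectively,
$$\xi_i=\frac{\mathbb I_{U_i>2\theta}}{1-2\theta}\qquad\text{and}\qquad\xi_i=\mathbb I_{U_i>2\theta}+2\,\mathbb I_{\theta<U_i\le2\theta}.$$
Then $Y'$ is a function of $\mathbb S'$, $Y''$ is $\mathscr F$-measurable, and
$$\mathbf E(Y''\mid\mathbb S,\mathbb S')=Y. \tag{2.20}$$

In both cases $\mathbf E\xi_i=1$, $0\le\xi_i\le2$ and $\mathbf E|\xi_i-1|^{3/2}\ll\theta$. Given $\mathbb S$, reveal the $U_i$ in turn. The martingale differences of $Y'$ and of $Y''$ are bounded by $2\varepsilon_iR_i|\xi_i-1|$. Burkholder's inequality and (2.11) give
$$\mathbf E\,\Psi|Y'-Y|^{3/2}+\mathbf E\,\Psi|Y''-Y|^{3/2}\ll\theta\mathscr R. \tag{2.21}$$

Expand $\Theta(Y)$ to first order at $Y'$. By (2.18) and (2.21), the remainder has absolute mean $\ll\tau^{3/2}\theta\mathscr R=\tau^{-1/10}\mathscr R$. In the terms linear in $Y$ we may replace $Y$ by $Y''$, by (2.20). Thus
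$$\mathbf E[\Theta(Y)-\Theta(0)-\Theta'(0)Y]=\mathbf EV+O(\tau^{-1/10}\mathscr R), \tag{2.22}$$
where
$$V=[\Theta(Y')-\Theta(0)-\Theta'(0)Y']+[\Theta'(Y')-\Theta'(0)](Y''-Y').$$

*Conditioning.* Let $\Xi=\tau^{-1}\int|\varphi_*(u)|\,du$, the integral being over $\tau/4\le|u|\le4\tau$, and let $B=\{\Xi>9\epsilon\}$. Lemma 2.5 and Markov's inequality give $\mathbf P(B)\ll\mathscr R\epsilon$. Since $|V|\ll1+\tau(1+|S|)(|Y'|+|Y''|)$, Hölder's inequality, (2.11) and (2.21) yield
$$\mathbf E|V|\mathbb I_B\ll\mathbf P(B)+\tau\,\mathbf P(B)^{1/3}\mathscr R^{2/3}\ll\tau\epsilon^{1/3}\mathscr R.$$

For $1/2\le\lambda\le2$,
$$\mathbf E(f(\lambda S)\mid\mathscr F)=-\frac1{2\pi}\int K\Big(\frac u{\lambda T}\Big)\chi_\tau\Big(\frac u\lambda\Big)\mathrm e\Big\{-\frac{ux}\lambda\Big\}\varphi_*(u)\frac{du}{\mathrm iu}.$$
Each differentiation in $\lambda$ costs a factor $\ll\tau\bar x\le\tau^{13}$. Hence the first two derivatives of $\bar\Theta(y)=\mathbf E(\Theta(y)\mid\mathscr F)$ are $\ll\tau^{26}\Xi$.

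Since $Y'$ and $Y''$ are $\mathscr F$-measurable, $\mathbf E(V\mid\mathscr F)$ is obtained from $V$ by replacing $\Theta$ with $\bar\Theta$. Outside $B$ it is therefore $\ll\tau^{26}\epsilon(|Y'|^{3/2}+|Y''|^{3/2})$. Altogether $|\mathbf EV|\ll\tau^{26}\epsilon^{1/3}\mathscr R$. Together with (2.19) and (2.22), this proves (2.17). □

PROOF OF THEOREM 2.1. Let $\Phi_*$ be $\Phi$, or $\Phi$ plus $\Phi'$ times a quadratic polynomial with coefficients bounded by one. The smoothing inequality [Bhattacharya and Ranga Rao (1976), Section 12] gives
$$\sup_x|\mathbf P\{\tilde S\le x\}-\Phi_*(x)|\ll\sup_x|\mathbf Eh(\tilde S)-\Phi_*(x)|+T^{-1}.$$
As a function of $x$, $\mathbf Eh(\tilde S)$ is a distribution function. For $|x|\ge\mathscr R^{-1/4}$, $\Phi_*(x)$ is within $O(\mathscr R^2)$ of its limit at the corresponding end. By monotonicity,
$$\sup_x|\mathbf P\{\tilde S\le x\}-\Phi_*(x)|\ll\sup_{|x|\le\mathscr R^{-1/4}}|\mathbf Eh(\tilde S)-\Phi_*(x)|+T^{-1}+\mathscr R^2. \tag{2.23}$$

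Take $T=c_0/(8\mathscr R)$. By Lemma 2.3(a), (2.13) holds with $\eta=c_0/8$, and $|\mathbf Eh(S)-\Phi(x)|\ll\mathscr R$. Summing (2.17) over $\tau$ gives $|\mathbf Eh(\tilde S)-\mathbf Eh(S)|\ll\mathscr R$. So the left side of (2.23) with $\Phi_*=\Phi$ is $\ll\mathscr R$. By (2.1), (2.8), (2.10) and (2.11), passing from $\tilde S$ to $\mathbf t$ costs $O(\mathscr R)$. □

PROOF OF THEOREM 1.4. Since $L-L'\le\Lambda\le L$ and $\omega$ is bounded, we have $\mathscr R\asymp L$. Irregular pairs have $\ell_{ij}>\omega^{-1/2}$. Thus (2.1) with $p=3$ gives
$$\sum_{r_i>1/2}\pi_i+\sum_{b_{ij}>1}c_{ij}(\ell_{ij}^2+\ell_{ij}^3)+\sum q_{ij}b_{ij}^2=O(L')=o(L). \tag{2.24}$$
By (2.9) and the Cauchy–Schwarz inequality, $\sum q_{ij}b_{ij}^{3/2}=o(L)$. Lemma 2.4 shows that $\mathbf EY^6\to0$, and then that
$$\mathbf E\,\Psi|Y|^{7/4}=o(L). \tag{2.25}$$
By (2.8), (2.10), (2.24) and (2.25), it suffices to prove (1.5) for $\tilde S$.

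We have $\gamma=\sum c_{ij}d_{ij}^2\,\mathbf ES^{ij}$ and $|\mathbf ES^{ij}|\le3b_{ij}$. Hence $\gamma=\sum q_{ij}\mathbf ES^{ij}+o(L)=O(L)$. Now (2.7), (2.9) and (2.24) give, locally uniformly in $u$,
$$\mathbf E\,Y\mathrm e\{uS\}=\mathrm iu\gamma\,e^{-u^2/2}+o(L). \tag{2.26}$$

Fix $A\ge1$ and put $T=A/L$. By Lemma 2.3(a) and (1.4), condition (2.13) eventually holds with a fixed $\eta>0$, which may depend on $A$. Apply Esseen's inequality to $S$ with cutoff $T$. For $|t|\le c_0/L$ use both parts of Lemma 2.3 and dominated convergence. For the remaining $t$ use $|\varphi(t)|\le e^{-\eta t^2/2}$. This gives, uniformly in $x$,
$$\big|\mathbf Eh(S)-\Phi(x)-\tfrac16\kappa(1-x^2)\Phi'(x)\big|\le cL/A+o(L). \tag{2.27}$$

Fix $\tau$ and use the notation of Lemma 2.6. We also have $|\Theta^{(k)}|\ll\tau^k(1+|S|)^k$ for $k=1,2$. Taylor's formula and (2.25) therefore give
$$\mathbf Ef_\tau(\tilde S)-\mathbf Ef_\tau(S)=-\tfrac12\mathbf E\,YF(S)+o(L).$$
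Let $Z$ be standard normal. By (2.26) and Fourier inversion, $\mathbf E\,YF(S)=\gamma\,\mathbf EF'(Z)+o(L)$ uniformly for bounded $x$. Both $\mathbf E\,YF(S)$ and $\gamma\,\mathbf EF'(Z)$ are $O(\tau^2L/\bar x)$, by (2.15) and (2.16). So this relation holds uniformly for $|x|\le\mathscr R^{-1/4}$.

Next, $\mathbf EF'(Z)=\mathbf EZ^2f_\tau'(Z)$, and this is $O(1/\tau)$ by (2.14). This bound and (2.17) allow us to sum over $\tau$ by dominated convergence:
$$\mathbf Eh(\tilde S)-\mathbf Eh(S)=-\tfrac12\gamma\,\mathbf EZ^2h'(Z)+o(L)=\tfrac12\gamma x^2\Phi'(x)+o(L).$$
By (2.23) and (2.27), the error in (1.5) is at most $cL/A+o(L)$ with an absolute $c$. Let $A\to\infty$. □

## 3. Auxiliary inequalities

We begin with a Hermitian form of the theorem of Helton and Vinnikov (2007), with a prescribed minor as in Plaumann and Vinzant (2013). The proof follows the factorization method of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman (2016). We include it because singular curves must be allowed. A prime on a matrix denotes deletion of the first row and column.

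**LEMMA 3.1.** *Let $P_0,P_1\in\mathbb R[s,w]$ be monic in $s$, of degrees $N\ge1$ and $N-1$ in $s$. Suppose that, for real $w$, the zeros of $P_0$ are real and $O(1+|w|)$, and $\operatorname{Im}(P_1/P_0)\le0$ when $\operatorname{Im}s>0$. Then there are Hermitian $N\times N$ matrices $A,B$ with*
$$P_0=\det(s-A-wB),\qquad P_1=\det(s-A'-wB').$$

PROOF. Suppose first that $P_0$ and $P_1$ are coprime. For real $w$, the ratio $P_1/P_0=\sum_{k\ge0}h_k(w)s^{-k-1}$ is the Cauchy transform of a probability measure. This measure has $N$ atoms for all but finitely many $w$. Its moments $h_k$ are polynomials in $w$. Hence $H=(h_{k+l})_{0\le k,l<N}$ is a matrix polynomial, positive semidefinite on $\mathbb R$, with $\det H\not\equiv0$.

By the matrix Fejér–Riesz theorem [Rosenblum and Rovnyak (1985), Chapter 6], any such polynomial equals $F^*F$ on $\mathbb R$, where $F$ is a square matrix polynomial invertible for $\operatorname{Im}w>0$.

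Let $C(w)$ be the matrix of multiplication by $s$ modulo $P_0$ in the basis $1,\dots,s^{N-1}$. Then $HC=(h_{k+l+1})$ is symmetric. So the rational function $M=FCF^{-1}$ is Hermitian on $\mathbb R$. It has no poles in the upper half-plane and, by reflection, none in the lower. On $\mathbb R$ its norm is the largest modulus of a zero of $P_0$, which is $O(1+|w|)$. Therefore $M=A+wB$ with $A,B$ Hermitian.

The first column $f$ of $F$ satisfies $|f|^2=h_0=1$ on $\mathbb R$, so it is constant. Also $f^*M^kf=h_k$, so $f^*(s-M)^{-1}f=P_1/P_0$. Take $f$ as the first vector of an orthonormal basis and apply Cramer's rule.

In general, let $D$ be the monic greatest common divisor of $P_0$ and $P_1$, of degree $k$ in $s$, where $0<k<N$. By induction on $N$, the lemma applies to $(D,k^{-1}\partial_sD)$. Take the direct sum of the representation of $(P_0/D,P_1/D)$ and that of $D$. □

PROOF OF LEMMA 2.1. Write $z=x+\mathrm iy$ and $P_k(s,w)=G_k(s\mathbf 1-x-wy)$. By (P1), these polynomials have only real zeros for real $w$, and by homogeneity the zeros are $O(1+|w|)$. The polynomial $G=\pi_iz_iG_1+(1-\pi_i)G_0$ has no zero with all coordinates in the upper half-plane. Hence $\operatorname{Im}(P_1/P_0)\le0$ for $\operatorname{Im}s>0$.

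Apply Lemma 3.1 and put $Z=A+\mathrm iB$. Then $G_0(z)=\det Z$ and $G_1(z)=\det Z'$. Compare the two coefficients following the leading one in each $P_k$. With $\mathbf E_k$ denoting expectation given $\varepsilon_i=k$, and $\|\cdot\|_2$ the Hilbert–Schmidt norm, we obtain
$$Z_{11}=\mathbf Ez_J,\qquad\|Z\|_2^2=\mathbf E_0\sum_{j\ne i}|z_j|^2\varepsilon_j-Q_0,\qquad\|Z'\|_2^2=\mathbf E_1\sum_{j\ne i}|z_j|^2\varepsilon_j-Q_1 .$$
Let $\alpha$ and $\beta$ be the first row and column of $Z$ without the entry $Z_{11}$. Subtraction gives
$$0\le|\alpha|^2+|\beta|^2=\mathbf E|z_J-\mathbf Ez_J|^2-(Q_0-Q_1).$$
Passing to the complement of the sample preserves the law (2.2) and interchanges $Q_0$ and $Q_1$. Hence $|Q_0-Q_1|\le\mathbf E|z_J-\mathbf Ez_J|^2\le\rho$ and $|\alpha||\beta|\le\rho$. The identity
$$Q=\pi_iQ_1+(1-\pi_i)Q_0+\pi_i(1-\pi_i)|\mathbf Ez_J-z_i|^2 \tag{3.1}$$
now gives $|Q-Q_1|\le(1-\pi_i)\rho$ and $|Q-Q_0|\le\pi_i\rho$.

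Let all $|z_j|=1$, so that $\rho\le4$. Every singular value $\lambda$ satisfies $\lambda\le e^{(\lambda^2-1)/2}$. Therefore $|G_k|\le e^{-Q_k/2}$, and for $N\ge2$ the operator norm of $\operatorname{adj}Z'$ is at most $e^{(1-Q_1)/2}$. The last two bounds in (2.4) follow, because
$$\det Z-Z_{11}\det Z'=-\alpha(\operatorname{adj}Z')\beta .$$
For $N=1$ the left side is zero.

Finally, apply Lemma 3.1 to $P=G(s\mathbf 1-x-wy)$ and $N^{-1}\partial_sP$. It represents $G(z)$ as the determinant of a matrix with squared Hilbert–Schmidt norm $\sum\pi_j|z_j|^2-Q$. This gives the first inequalities in (2.3) and (2.4). □

PROOF OF LEMMA 2.2. If $i\in\mathbb S$, put $\mathbb S^i=\mathbb S$. Otherwise use the coupling before (2.2). Unit $k$ is then replaced by $i$ with probability $c_{ik}/\pi_i$, which gives the first part of (2.5). Repeat this step for unit $j$ in the design of $\mathbb S^i$, whose pair coefficients we denote by $c^i_{jk}$.

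Consider the signed measure with density $1+\lambda(\varepsilon_i-\pi_i)$. Minus the covariance of $\varepsilon_j$ and $\varepsilon_k$ under it is a polynomial in $\lambda$ of degree at most two. Its constant term is $c_{jk}$ and its coefficient of $\lambda^2$ is $c_{ij}c_{ik}$. By (P3) it is nonnegative on $\mathbb R$, and at $\lambda=1/\pi_i$ it equals $c_{jk}^i$. Adding its values at $\pm1/\pi_i$ gives
$$c^i_{jk}\le2c_{jk}+2c_{ij}c_{ik}/\pi_i^2 .$$
Since $d_{jk}^2\le2d_{ij}^2+2d_{ik}^2$,
$$\mathbf E(S^{ij}-S^i)^2=\frac{\pi_i}{\pi_{ij}}\sum_{k\ne i,j}c^i_{jk}d_{jk}^2\le2\omega_{ij}r_j^2+4(\omega_{ij}-1)(d_{ij}^2+r_i^2)\le4b_{ij}^2 .$$

Put $D=S^i-S$. Up to a factor of modulus one, $\mathbf E\,\mathrm e\{uS^i\}-\varphi(u)$ equals $(1-\pi_i)(z_iG_1-G_0)$. By (2.4),
$$\mathbf E\,\mathrm e\{uS^i\}-\varphi(u)=\mathbf E\,\mathrm e\{uS^i\}\cdot\mathbf E(1-\mathrm e\{-uD\})+O\big(e^{-Q[u]/2}\,\mathbf E|\mathrm e\{uD\}-1|^2\big).$$
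This gives (2.6) and (2.7) with $S^i,r_i$ in place of $S^{ij},b_{ij}$. Apply the same bounds to the second step and add. By (2.3), the first step changes $Q[u]$ by at most $4$. □

PROOF OF LEMMA 2.3(a). Number the units so that $a_1\le\dots\le a_n$, and let $\mathscr G_i=\sigma(\varepsilon_1,\dots,\varepsilon_i)$. Put $p_i=\mathbf E(\varepsilon_i\mid\mathscr G_{i-1})$ and $v_i=p_i(1-p_i)$. If $v_i>0$, define $J$ by (2.2) for the design conditioned on $\mathscr G_{i-1}$. Then $J>i$, so $D=a_J-a_i\ge0$. In this conditional design put
$$\alpha_i=\mathbf ED,\qquad\beta_i=\mathbf E\psi_1(D),\qquad m_i(x)=\mathbf P\{a_i\le x<a_J\}.$$
Set these quantities equal to zero if $v_i=0$.

Let $H(x)=\sum\varepsilon_j\mathbb I_{a_j>x}$. The martingale differences of $S$ and $H(x)$ are $-\alpha_i(\varepsilon_i-p_i)$ and $-m_i(x)(\varepsilon_i-p_i)$. Hence
$$C(x,y):=\operatorname{Cov}(H(x),H(y))=\sum c_{ij}\mathbb I_{x,y\in[a_i,a_j)}=\sum_i\mathbf E\,v_im_i(x)m_i(y). \tag{3.2}$$
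Integrate (3.2) against $\min(1,|x-y|)$. For any $y$, the integral of this kernel over an interval of length $D$ is at least $\psi_1(D)/8$. Also $\int m_i=\alpha_i$. We obtain
$$\sum_i\mathbf E\,v_i\alpha_i\beta_i\le8\Lambda. \tag{3.3}$$

Put $\bar t=\max(t^2,|t|^3)$ and $B_i=\bar t\,v_i\alpha_i\beta_i$. We use the elementary inequalities
$$|\mathrm e\{y\}-1|^2+|\mathrm e\{y\}-1-\mathrm iy|\ll\psi_1(|y|),\qquad |t|\psi_1(|t|\alpha_i)\le2|t|\,\mathbf E\psi_1(|t|D)\le2\bar t\beta_i. \tag{3.4}$$
The middle one is Jensen's inequality for $y^2/(1+y)$. The first gives $0\le t^2-Q[t]\ll\bar t\Lambda$, and so $Q[t]\ge t^2/2$ if $c_0$ is small.

Let $Q^{(i)}$ be the value of $Q[t]$ given $\mathscr G_i$, and put
$$A_i=t^2\sum_{j\le i}v_j\alpha_j^2,\qquad W_i=A_i+Q^{(i)}.$$
By (3.1) and (3.4), the conditional mean of $W_i-W_{i-1}$ is
$$v_i\big(t^2\alpha_i^2-|\mathbf E\,\mathrm e\{tD\}-1|^2\big)\in[0,cB_i].$$
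By (2.3) its conditional variance is at most $v_i\rho^2$. This is $\ll B_i$, because $\rho\le2|t|\alpha_i$ and $\rho\ll\mathbf E\psi_1(|t|D)$. Thus $W$ is a submartingale. By (3.3), its total expected drift and the variance of its martingale part are both $\ll\bar t\Lambda$.

Let $\varphi_i$ be the conditional characteristic function at $t$ of $S-\mathbf E(S\mid\mathscr G_i)$ given $\mathscr G_i$. Given $\mathscr G_{i-1}$, it takes two values $\varphi^0,\varphi^1$. By (2.4) and (3.4),
$$|\varphi^0|+|\varphi^1|\ll e^{-Q^{(i-1)}/2},\qquad|\varphi^0-\varphi^1|=|G_0-z_i\,\mathrm e\{t\alpha_i\}G_1|\ll e^{-Q^{(i-1)}/2}\,\mathbf E\psi_1(|t|D).$$
Put $X=\mathrm e\{-t\alpha_i(\varepsilon_i-p_i)\}$, so that $\varphi_{i-1}=\mathbf E(X\varphi_i\mid\mathscr G_{i-1})$. The conditional covariance of $X$ and $\varphi_i$ has modulus at most $v_i|t|\alpha_i|\varphi^0-\varphi^1|$. The conditional mean of $X$ differs from $\exp(-t^2v_i\alpha_i^2/2)$ by $O(v_i\psi_2(|t|\alpha_i))=O(B_i)$. Consequently $\Pi_i=e^{-A_i/2}\varphi_i$ satisfies
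$$|\mathbf E(\Pi_i\mid\mathscr G_{i-1})-\Pi_{i-1}|\ll B_i\,e^{-W_{i-1}/2}. \tag{3.5}$$
Note that $\Pi_0=\varphi(t)$, $\Pi_n=e^{-W_n/2}$ and $|\Pi_i|\le1$.

Put $l=t^2/4$ if $|t|\ge1$, and $l=0$ otherwise. Let $E=\{\min_iW_i<l\}$. This event is empty for $|t|<1$. For $|t|\ge1$, Doob's inequality gives $\mathbf P(E)\ll\bar t\Lambda/t^4=\Lambda/|t|$.

Let $f(w)=e^{-w/2}$ for $w\ge l$, and continue $f$ along its tangent for $w<l$. Summing (3.5) up to the first time that $W_i<l$, or up to $n$, gives
$$|\varphi(t)-\mathbf Ef(W_n)|\ll\bar t\Lambda e^{-l/2}+\mathbf P(E).$$
Since $|f'|$ and $|f''|$ are at most $e^{-l/2}$, the bounds on $W$ give $|\mathbf Ef(W_n)-f(t^2)|\ll\bar t\Lambda e^{-l/2}$. This proves the estimate for $\varphi$. Esseen's inequality gives the last assertion. □

PROOF OF LEMMA 2.3(b). Let $k(x,y,z)$ be the joint third cumulant of $H(x),H(y),H(z)$, where $x<y<z$. Expand each variable in martingale differences and group the terms by their smallest index $i$. Only two kinds of terms survive. One is the product of the three $i$th differences. The other is one $i$th difference times the covariance of the other two variables given $\mathscr G_i$.

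By polarization of the middle inequality in (2.3), the covariances of $H(y)$ and $H(z)$ given $\varepsilon_i=1$ and given $\varepsilon_i=0$ differ by at most $\sqrt{m_i(y)m_i(z)}$. The same holds for the other two pairs. All terms therefore vanish if $m_i(x)=0$, and otherwise $m_i(x)\ge m_i(y)\ge m_i(z)$. So (3.2) gives $|k(x,y,z)|\le4C(x,y)$. Reversing the order of the units gives $|k(x,y,z)|\le4C(y,z)$ almost everywhere.

Use the bound that corresponds to the longer of the two gaps. If $\Delta$ is the diameter of $\{x,y,z\}$ and $f\ge0$ is nondecreasing, then
$$\iiint f(\Delta)\,|k|\ll\iint|x-y|\,f(2|x-y|)\,C(x,y)\le\sum c_{ij}d_{ij}^3f(2d_{ij}). \tag{3.6}$$
This holds for every strongly Rayleigh design of fixed size. Since $S=\int(H-\mathbf EH)$, we have $\kappa=\iiint k$, and hence $|\kappa|\ll L$.

*Reduction to bounded values.* Fix $M\ge1$ and cut the line into intervals $I$ of length $M$. Put $S_I=\int_I(H-\mathbf EH)$. For any cut point, each $S_I$ to its left is a decreasing function of the indicators of the units at or below it. Each $S_I$ to its right is an increasing function of the remaining indicators. By (P2), $S_I$ and the sum of all later terms are positively quadrant dependent. For such variables $U,V$, Newman (1980) proved that
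$$|\mathbf E\,\mathrm e\{t(U+V)\}-\mathbf E\,\mathrm e\{tU\}\,\mathbf E\,\mathrm e\{tV\}|\le t^2\operatorname{Cov}(U,V).$$
Let $S_\circ$ be the sum of independent copies of the $S_I$, with variance $\sigma_\circ^2$ and third moment $\kappa_\circ$. Iteration gives $|\varphi(t)-\mathbf E\,\mathrm e\{tS_\circ\}|\le t^2(1-\sigma_\circ^2)$.

The differences $1-\sigma_\circ^2$ and $\kappa-\kappa_\circ$ are the integrals of $C$ and $k$ over points that do not all lie in one interval. A uniformly shifted grid separates a set of diameter $\Delta$ with probability $\min(1,\Delta/M)$. By (3.2) and (3.6), some shift gives
$$1-\sigma_\circ^2+|\kappa-\kappa_\circ|\ll L/M+L'. \tag{3.7}$$

*Bounded values.* By (P1), $S_\circ$ is a centered linear statistic of a strongly Rayleigh design of fixed size, with coefficients in $[0,M]$. For real $s$, reweight this design by $e^{sS_\circ}$, and let $L_p(s)$ be the corresponding sum $\sum c_{ij}d_{ij}^p$. Then $L_3(0)\le L$ and $L_4(0)\le ML'$. By (3.2),
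$$L_p(s)=\tfrac12p(p-1)\iint|x-y|^{p-2}C_s(x,y)\,dx\,dy,\qquad\partial_sC_s(x,y)=\int k_s(x,y,z)\,dz.$$
So (3.6) gives $|\partial_sL_3|\ll L_4$ and $|\partial_sL_4|\ll L_5\le ML_4$. By Gronwall's inequality, $L_4(s)=o(L)$ and $L_3(s)\le L+o(L)$, locally uniformly in $s$.

Put $\lambda(s)=\log\mathbf Ee^{sS_\circ}$. By (3.6), $|\lambda'''(s)|\ll L_3(s)$. For $w=s+\mathrm it$, apply (2.4) to the reweighted design:
$$\log\big|e^{-w^2\sigma_\circ^2/2}\,\mathbf Ee^{wS_\circ}\big|\le\lambda(s)-\frac{s^2\sigma_\circ^2}2-\frac{t^2}2\big(\lambda''(s)-\sigma_\circ^2\big)+\frac{t^4}{24}L_4(s)\le c|w|^3L+o(L).$$
Consider the entire functions $L^{-1}(e^{-w^2\sigma_\circ^2/2}\mathbf Ee^{wS_\circ}-1)$. They vanish at zero, and their real parts are at most $c|w|^3+o(1)$ locally uniformly. By the Borel–Carathéodory inequality they form a normal family, and every limit is a polynomial of degree at most three. Their Taylor series begin with $\kappa_\circ w^3/(6L)$. Hence
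$$\mathbf E\,\mathrm e\{tS_\circ\}=e^{-t^2\sigma_\circ^2/2}\big(1+\kappa_\circ(\mathrm it)^3/6\big)+o(L).$$
Use (3.7) and let $M\to\infty$. □

PROOF OF LEMMA 2.4. All pairs below are regular, and $i$ belongs to such a pair. We have $w_{ij}\le2$ and $\mathbf ER_i^i\le2r_i^2\le2$. By (P2), $\mathbf E\exp R_i^i\ll1$. In the coupling of Lemma 2.2,
$$R_i^{ij}\le R_i^i+w_{ij},\qquad Y^{ij}\le Y+R_i^{ij}+R_j^{ij}. \tag{3.8}$$
Thus all moments of $R_i^{ij}$, and by symmetry of $R_j^{ij}$, are bounded. Since $1+Y\ge0$ and
$$\mathbf E(1+Y)^{k+1}=\sum q_{ij}\mathbf E(1+Y^{ij})^k\ll_k1+\mathbf E(1+Y)^k,$$
all moments of $Y$ are bounded, by induction.

By (2.5), $\mathbf E\Psi^i$ and $\mathbf E\Psi^{ij}$ are bounded. Hence
$$\mathbf E\Psi^iR_i^i=\pi_i^{-1}\sum_{j\ne i}q_{ij}\mathbf E\Psi^{ij}\ll r_i^2.$$
Let $\alpha\in\{1/2,3/4\}$. Hölder's inequality gives $\mathbf E\Psi^i(R_i^i)^\alpha\ll r_i^{2\alpha}$. Using (3.8), the bound $\Psi^{ij}\ll\Psi^i+|S^{ij}-S^i|^{7/4}$ and Hölder's inequality with exponents $8/7$ and $8$, we get
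$$\mathbf E\Psi^{ij}(R_i^{ij})^\alpha\ll w_{ij}^\alpha+r_i^{2\alpha}+b_{ij}^{7/4}\ll b_{ij}^{2\alpha}. \tag{3.9}$$
The same holds with $R_j$ in place of $R_i$. Therefore
$$\mathbf E\Psi\sum_i\varepsilon_iR_i^{3/2}=\sum_i\sum_{j\ne i}q_{ij}\,\mathbf E\Psi^{ij}(R_i^{ij})^{1/2}\ll\mathscr R .$$

Put $f(y)=|y|^\alpha\operatorname{sign}y$. By (2.9),
$$\mathbf E\Psi|Y|^{1+\alpha}=\sum q_{ij}\,\mathbf E\big[\Psi^{ij}\big(f(Y^{ij})-f(Y)\big)+(\Psi^{ij}-\Psi)f(Y)\big].$$
The function $f$ is increasing, and $f(y+u)-f(y)\le2u^\alpha$ for $u\ge0$. By (3.8) and (3.9), the first term in brackets has mean at most $cb_{ij}^{2\alpha}$. For the second term,
$$|\Psi^{ij}-\Psi|\ll|S^{ij}-S|\,(1+|S|+|S^{ij}|)^{3/4}.$$
Hölder's inequality with exponents $2$, $8/3$ and $8$ bounds its mean by $cb_{ij}(\mathbf E|Y|^{8\alpha})^{1/8}$. The two values of $\alpha$ give (2.11) and (2.12). □

PROOF OF LEMMA 2.5. The number $m$ of deleted units is binomial and independent of $\mathbb S$. By (2.3) and (2.13), $N\ge Q[8T]\ge\eta T^2$. Hence
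$$\mathbf P\{m<\theta N/2\}\le e^{-\theta N/8}\le\exp(-c\eta T^{2/5}).$$
Since $T\ge\max(\eta/\mathscr R,\tau/2)$, this is at most $\mathscr R\epsilon^2/2$ if $c_1\le1$ and $\tau_0$ is large.

Fix $m\ge\theta N/2$. Reveal the units of $\mathbb S$ in uniformly random order, as in Anari, Liu, Oveis Gharan and Vinzant (2019). The first $N-m$ units play the role of $\mathbb S''$. After $k$ steps, the conditional design is the original one conditioned to contain the revealed units.

Let $\pi_i$ and $c_{ij}$ now refer to this conditional design. Put $z_j=\mathrm e\{ua_j\}$, $n_k=N-k$ and
$$V_k=\sum c_{ij}|z_i-z_j|^2,\qquad\Gamma_k=\sum c_{ij}|z_i-z_j|^4.$$
Write $\mathbf E_k$ for expectation given the first $k$ steps. An unrevealed unit $i$ comes next with probability $\pi_i/n_k$. In that case, by (2.3), $\Delta=V_{k+1}-V_k$ satisfies
$$|\Delta|\le\pi_i^{-1}\sum_{j\ne i}c_{ij}|z_i-z_j|^2\le4.$$
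It follows that
$$\mathbf E_k\Delta^2\le\min(8V_k,2\Gamma_k)/n_k. \tag{3.10}$$

Put $y_i=\pi_i^{-1}\sum_jz_j\operatorname{Cov}(\varepsilon_i,\varepsilon_j)$, with $y_i=0$ if $\pi_i=0$, and let $P=\sum\pi_i|y_i|^2$. The variance decomposition gives $\mathbf E_k\Delta=-P/n_k$. Also, $P$ is the covariance of $\sum z_j\varepsilon_j$ and $\sum y_j\varepsilon_j$. By the Cauchy–Schwarz inequality and (2.3), $P^2\le V_kQ(y)\le V_kP$. Therefore
$$\mathbf E_k\Delta\ge-V_k/n_k. \tag{3.11}$$

The covariance decomposition gives, for $j\ne l$,
$$\mathbf E_kc_{jl}^{\rm new}=c_{jl}+\frac1{n_k}\sum_i\frac{\operatorname{Cov}(\varepsilon_i,\varepsilon_j)\operatorname{Cov}(\varepsilon_i,\varepsilon_l)}{\pi_i}\le c_{jl}+\frac1{n_k}\sum_{i\ne j,l}\frac{c_{ij}c_{il}}{\pi_i},$$
where terms with $\pi_i=0$ are omitted. Since $|z_j-z_l|^4\le8|z_i-z_j|^4+8|z_i-z_l|^4$, we get $\mathbf E_k\Gamma_{k+1}\le(1+16/n_k)\Gamma_k$. Moreover $\Gamma_0\ll\tau^4\Lambda$. By (3.10),
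$$\sum_{k<N-m}\mathbf E(V_{k+1}-V_k)^2\ll\theta^{-17}\tau^4\Lambda. \tag{3.12}$$

Define $\lambda_{N-m}=1/64$ and $\lambda_k=\lambda_{k+1}(1-9/(8n_k))$. Then
$$A:=\lambda_0V_0\ge c\,\theta^{9/8}\eta\tau^2=c\eta\,\tau^{1/5},$$
and $A\ge2$ if $\tau_0$ is large. Let $M$ be the martingale with $M_0=0$ and differences $\lambda_{k+1}(\Delta-\mathbf E_k\Delta)$. These are bounded by $1$ and have conditional variance at most $\lambda_{k+1}V_k/(8n_k)$, by (3.10). Together with (3.11) this gives
$$\lambda_kV_k\ge A-X_k,\qquad X_k:=-M_k-\langle M\rangle_k .$$

The process $e^{X_k}$ is a supermartingale, since $e^{-y}\le1-y+y^2$ for $|y|\le1$. By Doob's inequality, $X$ reaches the level $1$ with probability at most $\mathbf E\langle M\rangle_{N-m}$. At that moment $X\le2$. Applying the supermartingale inequality from that moment on, and then (3.12), we obtain
$$\mathbf P\{X_{N-m}\ge A/2\}\le e^{2-A/2}\,\mathbf E\langle M\rangle_{N-m}\ll e^{-A/2}\theta^{-17}\tau^4\Lambda.$$
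This is at most $\mathscr R\epsilon^2/2$ for small $c_1$ and large $\tau_0$. Outside this event $V_{N-m}\ge32A$, and (2.4) gives $|\varphi_*(u)|\le e^{-16A}\le\epsilon$. □
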